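\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Logarithmic Adaptive Regret\\ for Universal MMSE Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider causal linear estimation of an arbitrary bounded signal observed in zero-mean noise. Garber and Hazan proved that an online filter can come within $O(\log T)$ of the expected total square error of the best fixed filter, on every interval of the signal. We give a new proof, through a simpler filter, which:
\begin{enumerate}
\item
Consists of two short lemmas and one telescoping sum. It uses no blocks, regularized losses, exp-concavity or gradient descent sub-learners.
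\item
Recovers their dependence on all parameters, with an explicit constant and with running time linear in the number of filter coefficients.
\end{enumerate}
\end{abstract}

\section{Introduction}
A linear filter of order $d$ estimates the current value of a signal from its $d$ latest noisy samples. In the model of Moon and Weissman \cite{MW} the signal is any bounded sequence and only the noise is random. An online filter is judged by its {\it regret}, the amount by which its expected total square error exceeds that of the best fixed filter. Its {\it adaptive regret} is the largest regret over all time intervals, with the fixed filter chosen separately for each.

The main theorem of Garber and Hazan \cite[Theorem 2]{GH} answers a question of \cite{MW}. For signal and noise bounded by $B_X$ and $B_N$, and noise variance $\sigma^2$, it gives an efficient filter whose adaptive regret over $T$ rounds, against filters of norm at most $R$, is
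\begin{equation}\label{Target}
O\left(\frac{d^3R^2(B_X+B_N)^4}{\sigma^2}\log T\right).
\end{equation}
Their proof has three stages. It groups time into blocks and adds a data-dependent quadratic term that makes each block loss strongly convex, showing that this cannot lower the expected regret. It analyzes gradient descent on the block losses. Finally it starts a copy of gradient descent at every block, and analyzes an experts algorithm that merges the copies.

We prove (\ref{Target}) without these stages. Each filter coefficient is the mean of a weight function on $[-R,R]$, updated by a one-line recursion. The expected regret of a round is controlled by the increase in the logarithms of the weights at the competing filter. The weights stay between $1$ and $O(T^2)$, so summing over any interval gives the theorem.

The result we reprove is the guarantee (\ref{Target}), in the same model and with the same order of running time. The filter that attains it differs from that of \cite{GH}, whose algorithm we do not analyze. The whole argument is Lemma \ref{ExpLemma}, Lemma \ref{WeightLemma} and the proof of Theorem \ref{AdaptiveThr}. Section \ref{GDSection} recovers the other, non-adaptive, theorem of \cite{GH} and is not used in that argument.

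\subsection{Related Work}
Logarithmic regret on the whole signal is due to \cite{MW}, and so is the unbiased loss estimate whose gradient we use. Switching benchmarks in this model were also studied by Moon \cite{Moon}. The usual route to logarithmic adaptive regret, followed in \cite{GH}, is the two-level scheme of Hazan and Seshadhri \cite{HS} with base learners from \cite{HAK}. Two-level schemes remain standard in recent work, see e.g.\ \cite{WZZ}.

The scheme of \cite{HS} is closely tied to the fixed-share update \cite{HW}, as shown in \cite{AKCV}. The method closest to ours is the continuous fixed-share algorithm of Zhang, Zhao and Sugiyama \cite{ZZS}. It maintains a distribution on $\R^d$ and needs each realized loss to be mixable. The losses observable in filtering can be linear, so it does not apply directly.

The individual devices below are known. Linear multiplicative updates, analyzed by $\ln(1+z)\ge z-z^2$, come from the Prod algorithm \cite{CMS}. Feeding them instantaneous regrets, so that total weight is conserved, appears in \cite{GSE}. Adding $1$ to the weight in each update is an unnormalized form of fixed share, and is also the recursion of the Shiryaev--Roberts statistic \cite{Roberts}. Cancelling a second-order term by expected curvature is done in \cite{Wint,MetaGrad}. We also use per-coordinate learning \cite{SM}, interleaving of delayed updates \cite{WO}, and the shrinking argument of Blum and Kalai for universal portfolios \cite{BK}. Our contribution is their combination into a direct proof, together with the estimate (\ref{SecondOrder}), which lets us treat the coordinates separately without losing a factor of $d$.

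\section{Preliminaries}

\subsection{Problem Setting}
As in \cite{GH}, the signal $x_t\in[-B_X,B_X]$ is arbitrary and does not depend on the noise. The noise variables $n_t\in[-B_N,B_N]$ are independent, with mean zero and known variance $\sigma^2>0$. We observe $y_t=x_t+n_t$. Let $Y_t=(y_t,\dots,y_{t-d+1})^\top$, and define $X_t$ likewise.\footnote{Samples start at time $2-d$, as is implicit in \cite[Eq.~(2)]{GH}. If samples before time $1$ are replaced by zeros, the proof of Theorem \ref{AdaptiveThr} is unchanged for $r\ge d$. In the earlier rounds our filter is $0$, so they add at most $dB_X^2$ to the regret.}
A filter $w\in\R^d$ has loss $l_t(w)=(x_t-w^\top Y_t)^2$ in round $t$. We write $\Vert\cdot\Vert$ for the Euclidean norm, fix $R>0$, and set
\[
B=B_X+B_N,\qquad \rho=1+\sqrt d\,R .
\]
Thus $\sigma\le B$, $\Vert Y_t\Vert_\infty\le B$, and
\begin{equation}\label{Residual}
|u^\top Y_t-y_t|\le\rho B\qquad\text{whenever }\Vert u\Vert\le R.
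\end{equation}

Our bounds hold for every $R>0$ and have the form $O(d^2\rho^2B^4\sigma^{-2}\log T)$. This is (\ref{Target}) under the convention $\sqrt d\,R\ge1$, which \cite{GH} uses tacitly when its gradient bound replaces (\ref{Residual}) by $O(\sqrt d\,RB)$.\footnote{Some such convention is needed in (\ref{Target}). Take $d=1$, $x_1=1$, $n_1=\pm1$ and $R\le1/2$. An algorithm that starts at $w_1=0$, as those of \cite{GH} do, has regret $2R-2R^2$ on the interval $[1,1]$. For fixed $T$ this is not $O(R^2)$ as $R\to0$.}

\subsection{Using Curvature in Expectation}
Let $w_t$ be the filter used in round $t$, and let $e_1=(1,0,\dots,0)^\top$. The gradient of $l_t$ involves the unknown $x_t$. Following \cite{MW}, we use in its place the observable vector
\begin{equation}\label{Grad}
g_t=2(w_t^\top Y_t-y_t)Y_t+2\sigma^2e_1 .
\end{equation}
Our algorithms first use $g_t$ in round $t+d$. This makes the filter independent of the window to which it is applied, and gives all the probabilistic facts we need.

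\begin{lemma}\label{ExpLemma}
Let $w_t$ be a bounded function of the observations up to time $t-d$. Fix $u\in\R^d$ and let $v_t=w_t-u$. Then
\begin{align}
\E[l_t(w_t)-l_t(u)]&=\E[g_t^\top v_t]-\E[(Y_t^\top v_t)^2],\label{Identity}\\
\sigma^2\,\E\Vert v_t\Vert^2&\le\E[(Y_t^\top v_t)^2].\label{Curvature}
\end{align}
\end{lemma}

\begin{proof}
Expanding the square and substituting $x_t=y_t-n_t$ gives
\[
l_t(w_t)-l_t(u)=g_t^\top v_t-(Y_t^\top v_t)^2+2(n_tY_t-\sigma^2e_1)^\top v_t .
\]
The vector $v_t$ is independent of $(n_t,Y_t)$. Hence (\ref{Identity}) follows from $\E[n_tY_t]=\sigma^2e_1$, and (\ref{Curvature}) from $\E[Y_tY_t^\top]=X_tX_t^\top+\sigma^2\mathbf I$.
\end{proof}

\section{A Delayed Gradient Descent Filter}\label{GDSection}
To compete only on the whole signal, it suffices to run the gradient descent of \cite{HAK} with delay $d$. Let $\Pi$ be the Euclidean projection onto the ball of radius $R$, and set
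\begin{equation}\label{GD}
w_1=\dots=w_d=0,\qquad w_{t+d}=\Pi\left(w_t-\frac{g_t}{2\sigma^2\lceil t/d\rceil}\right).
\end{equation}
This takes $O(d)$ operations per round and matches \cite[Theorem 1]{GH}.

\begin{theorem}\label{GDThr}
The filters (\ref{GD}) satisfy
\[
\E\left[\sum_{t=1}^Tl_t(w_t)\right]-\min_{\Vert u\Vert\le R}\E\left[\sum_{t=1}^Tl_t(u)\right]\le\frac{4d^2\rho^2B^4}{\sigma^2}(1+\ln T).
\]
\end{theorem}

The proof is the standard one and is given in the appendix.

\section{A One-Level Adaptive Algorithm}
For each coordinate $i\in[d]$, Algorithm \ref{Alg} gives a weight $p_{t,i}(a)$ to every candidate value $a\in[-R,R]$ and uses the weighted mean. Its filters therefore range over the cube $[-R,R]^d$. It does not need to know $T$.

\begin{algorithm}
\caption{ProdFilter}\label{Alg}
\begin{algorithmic}[1]
\STATE Input: $R>0$, $\eta>0$.
\STATE Let $p_{t,i}\equiv1$ on $[-R,R]$ for all $t,i\in[d]$.
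\FOR{$t=1,2,\dots$}
\STATE For $i\in[d]$: $\;w_t(i)\leftarrow\int_{-R}^Ra\,p_{t,i}(a)\,da\,\Big/\int_{-R}^Rp_{t,i}(a)\,da$.
\STATE Output the estimate $w_t^\top Y_t$ and compute $g_t$ by (\ref{Grad}).
\STATE For $i\in[d]$, with $z_{t,i}(a)=\eta\,g_t(i)\,(w_t(i)-a)$:
\[
p_{t+d,i}(a)\leftarrow1+\bigl(1+z_{t,i}(a)\bigr)\,p_{t,i}(a).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{AdaptiveThr}
Run Algorithm \ref{Alg} with $\eta=\sigma^2/(64\rho^2B^4)$. On every interval $[r,s]\subseteq[T]$,
\[
\E\left[\sum_{t=r}^sl_t(w_t)\right]-\min_{\Vert u\Vert\le R}\E\left[\sum_{t=r}^sl_t(u)\right]\le\frac{64d^2\rho^2B^4}{\sigma^2}\bigl(1+2\ln(T+1)\bigr).
\]
\end{theorem}

\begin{corr}\label{Cor}
If $R\ge\min\{1,\sqrt d\,B_X^2/\sigma^2\}$, then Theorems \ref{GDThr} and \ref{AdaptiveThr} hold with the minimum taken over all of $\R^d$. In particular, with $R=1$, Algorithm \ref{Alg} has adaptive regret $O(d^3B^4\sigma^{-2}\log T)$ against all filters of order $d$.
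\end{corr}

The choice $R=\sqrt d\,B_X^2/\sigma^2$ gives the two corollaries of \cite{GH}, under the same convention $\sqrt d\,R\ge1$.

Each $p_{t,i}$ is a polynomial of degree less than $\lceil t/d\rceil$. Its two integrals and its update are computed exactly from its coefficients in $O(\lceil t/d\rceil)$ arithmetic operations, so round $t$ costs $O(d+t)$. This is also the cost of \cite[Algorithm 2]{GH}, which runs $\lceil t/(2d)\rceil$ experts at $O(d)$ operations each per round, although we use a factor $O(d)$ more memory.

The quantity $z_{t,i}(a)/\eta$ is the linearized regret of coordinate $i$ against the value $a$. A large regret on any interval would therefore create a large weight. The next lemma rules this out, for every realization of the noise.

\begin{lemma}\label{WeightLemma}
With $\eta$ as in Theorem \ref{AdaptiveThr}, for all $t$, $i$ and $a\in[-R,R]$,
\[
|z_{t,i}(a)|\le\tfrac12\qquad\text{and}\qquad1\le p_{t,i}(a)\le e\lceil t/d\rceil^2 .
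\]
\end{lemma}

\begin{proof}
If the weights of round $t$ are at least $1$, then $w_t\in[-R,R]^d$. Hence $\Vert g_t\Vert_\infty\le2B^2(dR+2)$ and
\[
|z_{t,i}(a)|\le4\eta B^2(dR^2+2R)\le4\eta B^2\rho^2\le\tfrac12 ,
\]
so the weights of round $t+d$ are at least $1$ too. By induction, only the upper bound on $p_{t,i}$ remains. Let $m=\lceil t/d\rceil$; the case $m=1$ is trivial.

The definition of $w_t(i)$ says that $\int z_{t,i}\,p_{t,i}=0$. So each update raises the average of the weight function over $[-R,R]$ by exactly $1$, and $p_{t,i}$ has average $m$.

Now fix $a$ and consider the points $a'=(1-\frac1m)a+\frac1mb$ with $b\in[-R,R]$. Each factor $1+z_{\tau,i}$ is affine and nonnegative on $[-R,R]$, so its value at $a'$ is at least $1-\frac1m$ times its value at $a$. Applying this to each of the $m-1$ updates that produce $p_{t,i}$ gives
\[
p_{t,i}(a')\ge(1-\tfrac1m)^{m-1}p_{t,i}(a)\ge p_{t,i}(a)/e .
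\]
The points $a'$ fill a fraction $1/m$ of $[-R,R]$, so $m\ge p_{t,i}(a)/(em)$.
\end{proof}

The appendix deduces the theorem and the corollary.

\appendix

\section{Proofs of the Theorems and the Corollary}
In both theorems we fix $u$ with $\Vert u\Vert\le R$ and write $v_t=w_t-u$. Both algorithms compute $w_t$ from the observations up to time $t-d$, so Lemma \ref{ExpLemma} applies. We begin with the main result.

\begin{proof}[Proof of Theorem \ref{AdaptiveThr}]
Fix $t$ and let $z_i=z_{t,i}(u(i))=\eta\,g_t(i)v_t(i)$. Substituting $w_t=u+v_t$ in (\ref{Grad}) and using (\ref{Residual}),
\[
\Vert g_t\Vert_\infty\le2B|Y_t^\top v_t|+4\rho B^2 .
\]
Since $\Vert v_t\Vert\le2\sqrt d\,R\le2\rho$, it follows that
\[
\sum_{i=1}^dz_i^2\le\eta^2\Vert g_t\Vert_\infty^2\Vert v_t\Vert^2\le32\eta^2\rho^2B^2\left((Y_t^\top v_t)^2+B^2\Vert v_t\Vert^2\right).
\]
By (\ref{Curvature}), $\sigma\le B$ and the choice of $\eta$, taking expectations gives
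\begin{equation}\label{SecondOrder}
\E\sum_{i=1}^dz_i^2\le\eta\,\E[(Y_t^\top v_t)^2].
\end{equation}

Let $\Phi_t=\sum_i\ln p_{t,i}(u(i))$. We apply in turn (\ref{Identity}) with (\ref{SecondOrder}), the inequality $z-z^2\le\ln(1+z)$ for $|z|\le\frac12$, and $p_{t+d,i}\ge(1+z_{t,i})p_{t,i}$:
\[
\eta\,\E[l_t(w_t)-l_t(u)]\le\E\sum_{i=1}^d(z_i-z_i^2)\le\E\sum_{i=1}^d\ln(1+z_i)\le\E[\Phi_{t+d}-\Phi_t].
\]
By Lemma \ref{WeightLemma}, $0\le\Phi_t\le d\,(1+2\ln(T+1))$ for all $t\le T+d$. Summing over the interval,
\[
\eta\sum_{t=r}^s\E[l_t(w_t)-l_t(u)]\le\E\left[\sum_{t=s+1}^{s+d}\Phi_t-\sum_{t=r}^{r+d-1}\Phi_t\right]\le d^2\bigl(1+2\ln(T+1)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{GDThr}]
Let $m_t=\lceil t/d\rceil$ and $\Psi_t=\sigma^2(m_t-1)\Vert v_t\Vert^2$. Projection does not increase the distance to $u$, so $\Vert v_{t+d}\Vert^2\le\Vert v_t-g_t/(2\sigma^2m_t)\Vert^2$. This rearranges to
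\[
g_t^\top v_t-\sigma^2\Vert v_t\Vert^2\le\Psi_t-\Psi_{t+d}+\frac{\Vert g_t\Vert^2}{4\sigma^2m_t}.
\]
By Lemma \ref{ExpLemma}, the left side has expectation at least $\E[l_t(w_t)-l_t(u)]$. Sum over $t\le T$. The $\Psi$ terms contribute at most $0$, because $\Psi_t\ge0$ and $\Psi_1=\dots=\Psi_d=0$. Finally, $\Vert g_t\Vert\le4\sqrt d\,\rho B^2$ by (\ref{Residual}), and $\sum_{t\le T}1/m_t\le d(1+\ln T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Let $S$ be the average of $X_tX_t^\top$ over the interval in question. Since $x_t=e_1^\top X_t$, the average of $\E[l_t(w)]$ over this interval is
\[
(w-e_1)^\top S(w-e_1)+\sigma^2\Vert w\Vert^2 .
\]
Its minimizer over $\R^d$ is $w^*=(S+\sigma^2\mathbf I)^{-1}Se_1$. The matrix $(S+\sigma^2\mathbf I)^{-1}S$ is symmetric with eigenvalues in $[0,1)$, so $\Vert w^*\Vert\le1$. Also $\Vert w^*\Vert\le\Vert Se_1\Vert/\sigma^2\le\sqrt d\,B_X^2/\sigma^2$, which is the bound of \cite{MW}. Hence $\Vert w^*\Vert\le R$.
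\end{proof}

\end{document}
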